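# The Cost of Learning to Stabilize a Linear System from a Finite Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Switching control covers a family of linear plants with $M$ models, designs a controller for each, and must find one that stabilizes the actual plant along a single trajectory. When the plant is only *close* to a model, the known general guarantees pay a burn-in that is exponential in $M$ or in the dimension. We first show that deterministic controllers cannot avoid this at any constant covering radius. Then we give a randomized controller with burn-in $\sqrt{\min\{d,M\}}\,\exp(\tilde O(\sqrt{\log M}))$, where $d$ is the number of inputs. It works under partial observation and adversarial disturbances, with no separation or controllability assumption. Lower bounds show that each factor is needed, up to logarithmic terms. In particular, the optimal burn-in in unrestricted dimension is $M^{1/2+o(1)}$, and a Lipschitz family with $p$ parameters can be stabilized at cost $\sqrt d\,\exp(\tilde O(\sqrt p))$.

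## 1. Introduction

| Controller | Plant | Burn-in upper bound | Burn-in lower bound |
|---|---|---|---|
| Li et al. (2023) | Near a model, state observed | $\exp(O(M))$ | |
| Sun & Jadbabaie (2026a) | Equal to a model, Gaussian noise | $\exp(O(M\log M))$ | |
| Deterministic | Linear, within $h$ of a model | | $2^{\lfloor h^2m\rfloor}$ \* |
| Randomized | Nonlinear, within $h$ of a model | | $2^{\lfloor h^2m/2\rfloor}$ \* |
| Randomized | Linear, within $h$ of a model | $\sqrt m\,e^{\tilde O(\sqrt{\log M})}$ \* | $\tilde\Omega(\sqrt m)$ and $e^{\Omega(\min\{d,\sqrt{\log M}\})}$ \* |

*Table 1. Here $m=\min\{d,M\}$ and $h$ is a small constant. Starred entries are proved in Theorems 4.1 and 5.3.*

A learner that controls an unstable system cannot reset it, and the state may grow by a constant factor at every step spent on learning. Without prior knowledge, this makes the initial transient, or *burn-in*, exponential in the dimension (Chen & Hazan, 2021).

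The classical way to use prior knowledge is supervisory switching control (Morse, 1996; Anderson et al., 2000). The plausible plants are covered offline by $M$ models, finely enough that each model's controller also stabilizes the plants around it. Online, a supervisor searches among the controllers. Trying them in turn gives a burn-in exponential in $M$, which is doubly exponential in the number of parameters of the family. Li et al. (2023) leave open whether structure can reduce this exponential term. We study the question for linear plants:

> *What is the smallest burn-in with which a linear plant can be stabilized, given only a cover of size $M$ and constant radius?*

The constant radius is the main difficulty. An input that tests many models at once must be large, and the modelling error grows with it. This error can hide the plant from any deterministic controller for a number of steps linear in $\min\{d,M\}$.

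Random inputs do better, because a fixed linear error cannot align with them. However, a probe may reveal only a constant number of bits about the model. Selecting one may then take $\log M$ probes, during which the state grows by a power of $M$.

Our controller therefore stabilizes the plant *before* identifying it. Models whose responses differ in $q$ directions are told apart $q$ times faster, so about $(\log M)/q$ probes find a model that is right except in $O(q)$ directions. We do not locate those directions. We show that they can be controlled through $O(q)$ random input channels, which take about $q$ probes to learn. The two costs balance at $q=\sqrt{\log M}$.

**Contributions.**

- We prove exponential lower bounds for deterministic controllers and for nonlinear modelling errors, and two lower bounds for randomized control of linear plants (Section 4).
- We give a randomized controller with burn-in $\sqrt m\exp(O(\sqrt{\log M}(\log\log M)^2))$ and constant gain afterwards (Section 5).
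- We deduce that the exponent for $p$-parameter families is $\tilde O(\sqrt p)$, while deterministic controllers can need $\Omega(p)$ (Corollary 5.4).

All proofs are given in Appendix A.

## 2. Problem Formulation

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a signal $(p_t)_{t\ge0}$, let $\|p\|_{[T]}^2=\sum_{t\le T}|p_t|^2$. The normalized Ky Fan norm $\|D\|_{(s)}$ is the average of the $s$ largest singular values of $D$, padded with zeros. It satisfies $\sigma_{s+1}(D)\le\|D\|_{(s)}\le\|D\|$.

A *filter* $\mathsf F$ is a sequence of matrices acting by $(\mathsf Fp)_t=\sum_{l=0}^t\mathsf F[l]p_{t-l}$. A matrix is a filter with lag zero only, and $\mathsf F_{<l}$ keeps the lags below $l$. For $\vartheta>0$, the norm $\|\mathsf F\|_\vartheta=\sum_l\vartheta^l\|\mathsf F[l]\|$ is submultiplicative. We use three elementary facts:

- $\|\mathsf Fp\|_{[T]}\le\|\mathsf F\|_1\|p\|_{[T]}$.
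- If $\|\mathsf F\|_\vartheta\le1/2$, then $\|(I-\mathsf F)^{-1}\|_\vartheta\le2$.
- If $\mathsf F_{<l}=0$ and $\vartheta'\le\vartheta$, then $\|\mathsf F\|_{\vartheta'}\le(\vartheta'/\vartheta)^l\|\mathsf F\|_\vartheta$.

A filter with $\mathsf F[0]=I$ always has an inverse filter, possibly with growing coefficients.

### 2.1 Linear Plants and Finite Covers

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,$$
with $u_t\in\mathbb R^d$ and arbitrary finite state and output dimensions. The controller chooses $u_t$ from $y_0,\dots,y_t$ and its own random draws. We call $z_t=(u_t,y_t)$ the *data*.

The plant is fixed in advance. The disturbances satisfy $|x_0|,|w_t|,|v_t|\le1$ and may depend on the whole past, including past draws. The controller knows $M\ge2$ models, and we set $m=\min\{d,M\}$.

**Assumption 1 (Stabilizable models).** Each model $(A_i,B_i,C_i)$ comes with gains $K_i,L_i$. All five matrices have norm at most $\kappa$, and for all $t\ge0$,
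$$\|(A_i+B_iK_i)^t\|,\ \|(A_i+L_iC_i)^t\|\le\kappa\rho^t,$$
where $\kappa\ge1$ and $\rho\in(0,1)$ are known.

**Assumption 2 ($h$-cover).** For some unknown $\star\in[M]$, we have $\|A-A_\star\|,\|B-B_\star\|,\|C-C_\star\|\le h$.

A *constant* depends only on $\kappa$ and $\rho$. The letter $c$ denotes a positive constant that may change between occurrences.

### 2.2 Burn-In Minimization

Let $J_T=\|(x,u)\|_{[T]}$ and $\omega_T^2=|x_0|^2+\|(w,v)\|_{[T]}^2$. For small $h$, a controller that knows $\star$ achieves $J_T\le c\,\omega_T$. We seek the smallest *burn-in* $\Gamma$ such that, without knowing $\star$, with high probability
$$J_T\le\Gamma+c\,\omega_T\qquad\text{for all }T.$$

## 3. Previous Rates for the Burn-In

When the state is observed, one can run the candidate controllers and discard each one that violates its stability guarantee. Li et al. (2023, Theorem 9) show that this gives $\Gamma=\exp(O(M))$. Their result needs only one stabilizing candidate, so it applies to covers.

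Under partial observation, Sun & Jadbabaie (2026a) obtain a transient of $\exp(O(M\log M))$. They assume Gaussian noise, separated models, and a plant that equals one of the models.

One can also ignore the cover and identify the plant from scratch (Chen & Hazan, 2021; Chen et al., 2021), at a cost exponential in the dimension. To our knowledge, no bound subexponential in $m$ was known under Assumptions 1 and 2 with constant $h$.

## 4. Lower Bounds for the Burn-In under a Finite Cover

**Theorem 4.1 (Lower bounds).** *Let $\kappa\ge4$, $h\in(0,1)$ and $m\ge2$. For each claim there are $M$ models satisfying Assumption 1 such that every controller of the stated kind incurs the stated cost. The cost is incurred at some time $T$, on some plant, under a fixed disturbance with $\omega_T\le2$. In (a)–(c), the plant satisfies Assumption 2.*

*(a) Deterministic controllers: $J_T\ge2^{\lfloor h^2m\rfloor}$.*

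*(b) Randomized controllers: $J_T=\Omega(\sqrt{m/\log m})$ with probability at least $1/2$.*

*(c) Randomized controllers: $J_T\ge2^{\lfloor n/8\rfloor}$ with probability at least $1/2$, where*
$$n=\min\Big\{d,\Big\lfloor\sqrt{\log M/\log(1+8/h)}\Big\rfloor\Big\}.$$

*(d) Randomized controllers, if the dynamics may differ from a model by a nonlinear term of size at most $h|u_t|$: $J_T\ge2^{\lfloor h^2m/2\rfloor}$ with probability at least $1/2$.*

By (a) and (d), a subexponential burn-in requires randomization and must exploit the linearity of the modelling error. Claims (b) and (c) set the target for the next section.

### 4.1 Proof Sketch

For (a), (b) and (d), model $i$ is an unstable scalar system driven by the $i$-th input alone. A deterministic controller announces its inputs in advance, so a small perturbation makes the actuator orthogonal to all of them. A randomized controller must still spend energy on each coordinate to overcome the noise. For (c), we adapt the random-matrix argument of Chen & Hazan (2021), noting that a cover of $n\times n$ matrices has size $\exp(O(n^2))$.

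## 5. Stabilizing before Identifying: Beyond Switching for a Smaller Burn-In

Fix an integer $q\ge\max\{q_0,\sqrt{\log M}\}$, where $q_0$ is a large constant. The controller runs one observer per model,
$$\hat x^i_{t+1}=A_i\hat x^i_t+B_iu_t-L_i(y_t-C_i\hat x^i_t),\qquad\hat x_0^i=0.$$
This defines the filters $\mathsf X_iz=u-K_i\hat x^i$, the deviation from controller $i$, and $\mathsf R_iz=y-C_i\hat x^i$, the prediction error of model $i$.

The data can be recovered from $(p,p')=(\mathsf X_iz,\mathsf R_iz)$ through
$$\hat x^i_{t+1}=(A_i+B_iK_i)\hat x^i_t+B_ip_t-L_ip'_t,\qquad z=(K_i\hat x^i+p,\ C_i\hat x^i+p').$$
Writing this inverse as $z=\mathsf N_ip+\mathsf E_ip'$ gives the standard coprime factorization identities (Nett et al., 1984):
$$\mathsf N_i\mathsf X_i+\mathsf E_i\mathsf R_i=I,\quad\mathsf X_i\mathsf N_i=I,\quad\mathsf R_i\mathsf E_i=I,\quad\mathsf R_i\mathsf N_i=0.\tag{1}$$

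Since $(\mathsf X_j\mathsf N_i)[0]=I$, we may define
$$\mathsf G_{ji}=\mathsf N_i(\mathsf X_j\mathsf N_i)^{-1}.$$
This is the response of the data to an input added to controller $j$, when the plant is model $i$. Let $H_{ji}$ stack its first $k$ coefficients vertically. The constants $k$ and $\varepsilon$ are fixed in Lemma A.1.

### 5.1 Patching a Controller with a Few Inputs

Call $i$ and $j$ *compatible* if $\|H_{1i}-H_{1j}\|_{(q)}\le\varepsilon$. Controller $j$ need not stabilize a compatible model, but a low-rank correction makes it do so.

**Lemma 5.1 (Patch).** *For compatible $i,j$, there are a matrix $V_{ji}$ with at most $kq$ orthonormal columns and a gain $P_{ji}$ with $\|P_{ji}\|\le c$ such that*
$$u_t=K_j\hat x^j_t+V_{ji}a^{ji}_t,\qquad a^{ji}_t:=P_{ji}(\hat x^i_t,\hat x^j_t),$$
*stabilizes model $i$. Precisely, when $y=C_i\hat x^i$, the pair $(\hat x^i,\hat x^j)$ evolves by a matrix $\mathcal A$ with $\|\mathcal A^t\|\le c\rho_1^t$, for a constant $\rho_1<1$.*

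We will replace $V_{ji}$ with $UU^\top V_{ji}$, where $U$ is a Gaussian matrix with $O(q)$ columns. The patch for $\star$ remains stabilizing with high probability. All patches then share the same $O(q)$ channels, so probing those channels evaluates all of them at once.

### 5.2 Selecting a Model with Random Probes

The next routine selects among known matrices, given approximate products with an unknown matrix $H_0$.

> **Algorithm 1: Selection Routine**
>
> **Input:** matrices $H_1,\dots,H_M$, a rank $s\in\{1,q\}$, and a procedure returning an answer $Y$ to each probe $\gamma\in\mathbb R^d$.
>
> 1. For each pair $\{i,i'\}$, fix matrices $F,Z$ holding the leading (at most $s$) left and right singular vectors of $H_i-H_{i'}$. Let $\varphi_{ii'}(H)=\operatorname{tr}(F^\top HZ)/s$.
> 2. A *round* takes disjoint groups of models. Let $\Pi$ project onto the span of the matrices $Z$ of all pairs within groups. Draw $n=\lceil c_1q^2/s\rceil$ independent probes $\gamma_\iota\sim\mathcal N(0,\Pi)$, and for those pairs set $\hat\varphi_{ii'}=\frac1{sn}\sum_\iota\langle F^\top Y_\iota,Z^\top\gamma_\iota\rangle$. The winner of a group minimizes the score $\max_{i'}|\hat\varphi_{ii'}-\varphi_{ii'}(H_i)|$, where $i'$ ranges over the rest of the group.
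> 3. Order the models uniformly at random. Let $\bar N$ be the least power of two that is at least $\sqrt M$, and set $N_0=1$, $N_l=\min\{2N_{l-1}^2,\bar N\}$. For $l=1,2,\dots$, cut the order into segments of $N_l$ positions, group the survivors of each segment, play a round, and keep the winners. Stop after the round with $N_l=\bar N$.
> 4. Add $\lceil e^{3q}\sqrt M\rceil$ uniformly sampled models to the survivors. Play a round with this single group and return its winner.

Set $\eta=\varepsilon/16$. An answer is *accurate* if $|F^\top(Y-H_0\gamma)|\le\eta/4$ for every $F$ of step 1.

**Lemma 5.2 (Selection).** *Suppose $\|H_0\|\le c$ and $\|H_0-H_\star\|\le\eta$. Outside an event of probability $3e^{-2q}$, if all answers are accurate, the output $i$ satisfies $\|H_i-H_\star\|_{(s)}\le\varepsilon$. The routine uses $O((q^2/s)\log q)$ probes, and each $\Pi$ has rank at most $me^{cq}$.*

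### 5.3 The Controller

The controller uses constants $\lambda,\theta>1$ and the parameters
$$\ell_1=\lceil2\log_2q\rceil,\quad r=\lceil c_2q\rceil,\quad\bar k=\lceil c_3\log q\rceil,\quad\ell_2=\lceil c_4\log^2q\rceil.$$

> **Algorithm 2: Select-Patch-Select**
>
> 1. **Coarse stage.** Play $u_t=K_1\hat x^1_t$ and run Algorithm 1 on $(H_{1i})_i$ with $s=q$. Probes occur at times $t_0=\ell_1,2\ell_1,\dots$. A probe adds $\lambda^{t_0}\gamma$ to $u_{t_0}$, and its answer is $\lambda^{-t_0}(z_{t_0},\dots,z_{t_0+k-1})$. Call the output $j$. The stage ends at $T_1$, which is $\ell_1$ steps after the last probe.
> 2. **Patch stage.** Here $i,i'$ range over the models compatible with $j$. Let $\Pi$ project onto the span of all $V_{ji}$, draw a standard Gaussian $\Xi\in\mathbb R^{d\times r}$, and set $U=\Pi\Xi/\sqrt r$.
>    - Until $T_2=T_1+(r+1)\ell_2$, play $u_t=K_j\hat x_t^j+Ug_t$. At time $t_0=T_1+\iota\ell_2$, for $\iota\in[r]$, use $g_{t_0}=\lambda^{t_0}\mathbf e_\iota$. Otherwise use $g_t=0$.
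>    - For $l<\bar k$, let column $\iota$ of $\hat{\mathsf G}[l]$ be $\lambda^{-t_0}z_{t_0+l}$. For $1\le l<\bar k$, let column $\iota$ of $\hat{\mathsf G}^i[l]$ be $\lambda^{-t_0}a^{ji}_{t_0+l}$. All other coefficients are zero.
>    - Set $\hat{\mathsf S}_i=I-U^\top V_{ji}\hat{\mathsf G}^i$. Choose $i^\circ$ minimizing the score $\max_{i'}\|(\hat{\mathsf S}_{i'}\hat{\mathsf S}_i^{-1})_{<\bar k}\|_{\theta^2}$.
> 3. **Fine stage.** Play $u_t=K_j\hat x^j_t+Ug_t$ with $g_t=U^\top V_{ji^\circ}a_t^{ji^\circ}$, and run Algorithm 1 on $(H_{ji})_{i\in[M]}$ with $s=1$. Probes occur at times $t_0=T_2+\ell_2,T_2+2\ell_2,\dots$ and add $\alpha\gamma$ to $u_{t_0}$, where $\alpha=\lambda^{T_2}$. Block $l<k$ of the answer is $\alpha^{-1}\big(z_{t_0+l}-\sum_{l'=0}^l\hat{\mathsf G}[l-l']g_{t_0+l'}\big)$. Call the output $\hat\imath$. The stage ends at $T_3$, which is $\ell_2$ steps after the last probe.
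> 4. **Commit stage.** Play $u_t=K_{\hat\imath}\hat x^{\hat\imath}_t$ forever.

The loop can be unstable only in the first two stages, which last $O(q\log^2q)$ steps. The fine stage replaces the patched controller, whose gain may be large, with one of constant gain.

**Theorem 5.3 (Upper bound).** *There is a constant $h_0>0$ with the following property. Under Assumptions 1 and 2 with $h\le h_0$, Algorithm 2 satisfies, with probability at least $1-e^{-q}$,*
$$J_T\le\sqrt m\,\exp(c\,q\log^2q)+c\,\omega_T\qquad\text{for all }T.$$

Take the smallest admissible $q$ and compare with Theorem 4.1. For $d\ge M$, the optimal burn-in is $M^{1/2+o(1)}$. For $\sqrt{\log M}\le d\le e^{\sqrt{\log M}}$, it is $\exp(\tilde\Theta(\sqrt{\log M}))$.

Since $h_0$ does not shrink with $M$, the theorem also applies to infinite families.

**Corollary 5.4 (Parametric families).** *Let a family of plants be the image of a subset of the unit ball of $\mathbb R^p$ under a map that is $O(1)$-Lipschitz in operator norm. Suppose each member satisfies Assumption 1. Then a randomized controller has burn-in $\sqrt d\,\exp(\tilde O(\sqrt p))$ with probability at least $1-e^{-\sqrt p}$. For some such family with $d=p$, every deterministic controller incurs $J_T\ge2^{p-1}$ with $\omega_T=1$.*

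## 6. Related Works

Banks of observers and finite controller coverings are classical (Morse, 1996; Anderson et al., 2000). Rantzer (2021) certifies gains for finite model sets by semidefinite programming, with robustness supplied by the small gain theorem. Sun & Jadbabaie (2026a; 2026b) give finite-time analyses when the plant belongs to the set. The former paper tests models along leading singular vectors of their differences, which is the case $s=1$ of our tests. Muehlebach et al. (2025) obtain a logarithmic dependence on the number of models under stochastic noise and persistent excitation.

Geometrically growing probes appear in Chen & Hazan (2021), and random feedback is used for stabilization by Faradonbeh et al. (2019). Hu et al. (2022) reduce the burn-in when the plant has few unstable modes. We allow any number of unstable modes, and the coarse stage produces the low-rank structure.

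Algorithm 1 combines minimum-distance selection (Yatracos, 1985) with the few-round tournament and extra random sample of Gopi et al. (2020). For finite sets of MDPs, Mutti & Tamar (2024) use pairwise tests to identify first a cluster and then a task, before committing.

Amsel et al. (2025) select a matrix from a finite family in Frobenius norm using $\tilde O(\sqrt{\log M})$ products with the matrix and its transpose. A plant offers no transpose, and our square root comes from stabilizing without completing the selection. The null-space argument of Theorem 4.1(a) parallels one for deterministic sparse recovery (Cohen et al., 2009).

## 7. Conclusion

Given a cover of constant radius, randomization reduces the burn-in from exponential in $M$ to $M^{1/2+o(1)}$, and to $\exp(\tilde\Theta(\sqrt{\log M}))$ in moderate dimension. A factor $(\log\log M)^2$ remains in the exponent, and our lower bounds give the maximum of the two factors rather than their product. We have not optimized the dependence of $h_0$ and the other constants on $\kappa,\rho$. Guarantees in expectation, or without a known disturbance bound, remain open.

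## A. Missing Proofs

### A.1 Proof of Theorem 4.1

We pad with unused inputs and repeated models when necessary. For (a), (b) and (d), model $i\in[m]$ is
$$x_{t+1}=2x_t+u_t(i)+w_t,\qquad y_t=x_t,$$
with $K_i=-2\mathbf e_i$, $L_i=-2$ and $x_0=1$.

**(a)** Let $T=\lfloor h^2m\rfloor$. Feed the controller the outputs $y_t=2^t$, and let $\Pi$ project onto the span of its inputs $u_0,\dots,u_{T-1}$. Since $\sum_{i\le m}|\Pi\mathbf e_i|^2\le T$, some $i$ has $|\Pi\mathbf e_i|\le h$. The plant with $B=(\mathbf e_i-\Pi\mathbf e_i)^\top$ and $w=0$ produces exactly these outputs, so $x_T=2^T$.

**(b)** Let $T=\lceil\log_2m\rceil+1$ and $E=m/(1000T)$. Draw $w_0,\dots,w_{T-1}$ independently from $\mathcal N(0,1/(40T))$, and set later disturbances to zero. By Markov's inequality, $\sum_tw_t^2\le1/4$ with probability at least $0.9$.

Modify the controller to play zero from the first time its total input energy would exceed $E$. Let $\mathbb P_i$ be the resulting law of its random seed and $x_0,\dots,x_T$ on model $i$, and let $\mathbb P_0$ be the law when $B=0$. When $B=0$, the event above implies $x_T\ge2^{T-1}$. The chain rule gives
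$$\sum_i\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le20TE=m/50.$$
By Pinsker's inequality, $\mathbb P_i(x_T\ge2^{T-1})\ge0.8$ for some $i$.

On this model, the original controller has $J_T^2\ge\min\{E,4^{T-1}\}=E$ with probability at least $0.8$. Averaging over $w$ yields a fixed sequence with $\sum_tw_t^2\le1/4$ for which this has probability at least $0.7$.

**(c)** For $n<8$ the claim follows from $|x_0|=1$, so let $n\ge8$. Consider $x_{t+1}=4Qx_t+u_t$ and $y_t=x_t$ in $\mathbb R^n$, with $Q$ orthogonal and $x_0=\mathbf e_1$. By a volume argument, the matrices $4Q$ contain an $h$-net of size at most $(1+8/h)^{n^2}\le M$. Use it as the set of models, with $K_i=L_i=-A_i$.

Draw $Q$ from the Haar measure and fix the controller's seed. Let $\mathcal S_t=\operatorname{span}(x_0,\dots,x_{t-1})$ and $\Delta_t=\operatorname{dist}(x_t,\mathcal S_t)$, so $\Delta_0=1$. The history up to $u_t$ determines $Q$ on $\mathcal S_t$ and leaves it a uniform isometry on the complement. Hence $x_{t+1}=p+4\Delta_t\phi$, where $p$ is known and $\phi$ is uniform on the unit sphere of $(Q\mathcal S_t)^\perp$.

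Let $\Pi$ project onto the part of $(Q\mathcal S_t)^\perp$ orthogonal to $x_0,\dots,x_t,p$. Then $\Delta_{t+1}\ge4\Delta_t|\Pi\phi|$. For $t<T:=\lfloor n/8\rfloor$, the Beta variable $1-|\Pi\phi|^2$ has mean at most $(t+2)/(n-t)\le1/4$ and variance at most $1/(2(n-t))$. By Chebyshev's inequality, $|\Pi\phi|<1/2$ has probability at most $16/(7n)$.

Thus $|x_T|\ge\Delta_T\ge2^T$ with probability at least $5/7$. Averaging fixes $Q$.

**(d)** Take $w=0$ and replace $u_t(i)$ with $\operatorname{sign}(u_t(i))(|u_t(i)|-h|u_t|)_+$. Each input makes this term nonzero for at most $h^{-2}$ indices. Feed the controller $y_t=2^t$ for $T=\lfloor h^2m/2\rfloor$ steps. Some index $i$ stays inactive with probability at least $1/2$, and on that event plant $i$ has $x_T=2^T$. ∎

### A.2 Proof of Lemma 5.1

The filters $\mathsf X_i,\mathsf R_i,\mathsf N_i,\mathsf E_i$ have coefficients of norm at most $1$ at lag zero and $2\kappa^3\rho^{l-1}$ at lag $l\ge1$. Their $\|\cdot\|_1$ norms are therefore at most $\beta:=1+2\kappa^3/(1-\rho)$.

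**Lemma A.1.** *There are constants $k,\varepsilon$ with the following property. If $Z$ has $s\ge0$ orthonormal columns and $\|(H_{ji}-H_{ji'})(I-ZZ^\top)\|\le\varepsilon$, then some $V$ with at most $ks$ orthonormal columns satisfies*
$$\|\mathsf R_{i'}\mathsf N_i(I-VV^\top)\|_1\le1/(4\beta^2).$$

*Proof.* We have $\|(\mathsf R_{i'}\mathsf N_i)[l]\|\le c(l+1)\rho^l$. Choose $k\ge1$ so that the lags $l\ge k$ contribute at most $1/(8\beta^2)$.

Let $\mathsf Q=\mathsf X_j\mathsf N_i$. Since $\mathsf R_{i'}\mathsf G_{ji'}=0$ by (1),
$$\mathsf R_{i'}\mathsf N_i=\mathsf R_{i'}(\mathsf G_{ji}-\mathsf G_{ji'})\mathsf Q.$$
Let $V$ span the columns of $\mathsf Q[l]^\top Z$ for $l<k$. For these lags, the range of $\mathsf Q[l](I-VV^\top)$ is orthogonal to $Z$. The first $k$ coefficients of $\mathsf R_{i'}\mathsf N_i(I-VV^\top)$ thus have total norm at most $k\varepsilon\beta^3$. Set $\varepsilon=1/(8k\beta^5)$. ∎

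Now let $i,j$ be compatible. Since $\sigma_{q+1}(H_{1i}-H_{1j})\le\varepsilon$, Lemma A.1 gives $V=V_{ji}$ with at most $kq$ columns such that $\Pi=I-VV^\top$ satisfies $\|\mathsf R_i\mathsf N_j\Pi\|_1\le1/(4\beta^2)$.

For arbitrary data, $\chi=(\hat x^i,\hat x^j)$ obeys
$$\chi_{t+1}=\mathcal A_0\chi_t+\mathcal B(u_t-K_j\hat x^j_t)-\mathcal L(y_t-C_i\hat x^i_t),\tag{2}$$
where
$$\mathcal A_0=\begin{pmatrix}A_i&B_iK_j\\-L_jC_i&A_j+B_jK_j+L_jC_j\end{pmatrix},\quad\mathcal B=\begin{pmatrix}B_i\\B_j\end{pmatrix},\quad\mathcal L=\begin{pmatrix}L_i\\L_j\end{pmatrix}.$$

Start the two observers from an arbitrary $\chi_0$. The two driving signals in (2) become $\mathsf X_jz+\phi$ and $\mathsf R_iz+\psi$, where $\phi,\psi$ depend only on $\chi_0$ and have $\ell_2$ norm at most $c|\chi_0|$. For a signal $\zeta$, choose the data
$$z=\mathsf E_i\zeta-\mathsf N_j\Pi(\mathsf X_j\mathsf E_i\zeta+\phi).$$
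By (1), $\mathsf X_jz+\phi=Va$ with $a=V^\top(\mathsf X_j\mathsf E_i\zeta+\phi)$, and
$$\mathsf R_iz+\psi=(I-\mathsf R_i\mathsf N_j\Pi\mathsf X_j\mathsf E_i)\zeta-\mathsf R_i\mathsf N_j\Pi\phi+\psi.$$
As $\|\mathsf R_i\mathsf N_j\Pi\mathsf X_j\mathsf E_i\|_1\le1/4$, some $\zeta$ of $\ell_2$ norm at most $c|\chi_0|$ makes the right side zero.

The observers are stable. We have therefore found an input for $\chi_{t+1}=\mathcal A_0\chi_t+\mathcal BVa_t$ with $\sum_t(|\chi_t|^2+|a_t|^2)\le\bar c|\chi_0|^2$, for a constant $\bar c\ge2$.

By standard linear-quadratic theory, the optimal cost is $\chi_0^\top\Sigma\chi_0$ with $I\preceq\Sigma\preceq\bar cI$. It is attained by a feedback $a=P\chi$, and $\mathcal A=\mathcal A_0+\mathcal BVP$ satisfies $\Sigma=I+P^\top P+\mathcal A^\top\Sigma\mathcal A$. Hence $\|P\|^2\le\bar c$ and $\|\mathcal A^t\|^2\le\bar c(1-1/\bar c)^t$. ∎

### A.3 Proof of Lemma 5.2

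**Estimates.** The Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that, for a standard Gaussian vector $\gamma$ and a universal $c'>0$,
$$\mathbb P(|\gamma^\top D\gamma-\operatorname{tr}D|>t)\le2\exp\big(-c'\min\{t^2/\|D\|_F^2,\ t/\|D\|\}\big).$$

Condition on the start of a round. The sum $\sum_\iota\langle F^\top H_0\gamma_\iota,Z^\top\gamma_\iota\rangle$ is a Gaussian quadratic form of rank at most $sn$ and norm at most $c$. Its mean is $sn\,\varphi_{ii'}(H_0)$, because $\Pi Z=Z$. For $c_1$ large, except with probability $e^{-4q^2}$, it is within $sn\eta/2$ of its mean and $\sum_\iota|Z^\top\gamma_\iota|^2\le2sn$.

By Cauchy–Schwarz, the errors in accurate answers then change $\hat\varphi_{ii'}$ by at most $\eta/2$. There are $O(\log q)$ rounds and at most $M^2\le e^{2q^2}$ pairs. Outside probability $e^{-2q}$, accurate answers therefore give
$$|\hat\varphi_{ii'}-\varphi_{ii'}(H_\star)|\le2\eta$$
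for every estimate.

**Winners.** Measure distances in $\|\cdot\|_{(s)}$. Each $\varphi_{ii'}$ is $1$-Lipschitz and attains the distance between $H_i$ and $H_{i'}$. A group member $i$ within $\Delta$ of $\star$ has score at most $\Delta+2\eta$, and so does the winner. The winner is then within $2\Delta+4\eta$ of $i$.

Call a model *near* if it is within $4\eta$ of $\star$. A group containing $\star$ has a near winner. A group containing a near model has a winner within $16\eta=\varepsilon$ of $\star$. It remains to place a near model in the last group.

Suppose at most $e^{-2q}\sqrt M$ models other than $\star$ are near. Since $\bar N\le2\sqrt M$, the final segment of $\star$ contains one of them with probability at most $2e^{-2q}$. If it contains none, $\star$ survives. If instead more models are near, the sample in step 4 misses them with probability at most $\exp(-e^q)\le e^{-2q}$.

**Ranks.** Round $l$ has $\lceil M/N_{l-1}\rceil$ models in groups of size at most $2N_{l-1}$, hence at most $2M$ pairs. The last round has $O(e^{6q}M)$ pairs. Each pair contributes at most $q$ dimensions, and the rank never exceeds $d$. ∎

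### A.4 Proof of Theorem 5.3

We use Gaussian concentration for Lipschitz functions and two standard facts about an $s\times r$ standard Gaussian matrix (Davidson & Szarek, 2001). Its expected norm is at most $\sqrt s+\sqrt r$. For $s\le r$, its singular values lie within $\sqrt s+t$ of $\sqrt r$, except with probability $2e^{-t^2/2}$.

**Lemma A.2.** *Let $\mathsf F$ be a fixed filter whose coefficients have rank at most $s$. Let $\Pi$ be an orthogonal projection and $\Xi$ a $d\times r$ standard Gaussian matrix.*

*(a) Except with probability $e^{-t^2/2}$, we have $\|\mathsf F\Pi\Xi\|_\vartheta\le(\sqrt s+\sqrt r+t)\|\mathsf F\|_\vartheta$.*

*(b) Let $V$ have at most $s$ orthonormal columns, with $\Pi V=V$. Let $r\ge16s$ and $U=\Pi\Xi/\sqrt r$. Except with probability $3e^{-4s}$,*
$$\|\mathsf F(UU^\top-I)V\|_\vartheta\le22\sqrt{s/r}\,\|\mathsf F\|_\vartheta.$$

*Proof.* In (a), the left side is $\|\mathsf F\|_\vartheta$-Lipschitz in $\Xi$ and has mean at most $(\sqrt s+\sqrt r)\|\mathsf F\|_\vartheta$.

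For (b), the matrices $\Xi_1=V^\top\Xi$ and $\Xi_2=(\Pi-VV^\top)\Xi$ are independent, and
$$(UU^\top-I)V=V(\Xi_1\Xi_1^\top/r-I)+\Xi_2\Xi_1^\top/r.$$
Taking $t=3\sqrt s$ gives $\|\Xi_1\Xi_1^\top/r-I\|\le12\sqrt{s/r}$ and $\|\Xi_1\|\le2\sqrt r$. Condition on $\Xi_1$ and apply (a) to $\Xi_2$ restricted to the row space of $\Xi_1$, which has dimension at most $s$. This gives $\|\mathsf F\Xi_2\Xi_1^\top\|_\vartheta\le10\sqrt{sr}\,\|\mathsf F\|_\vartheta$. ∎

Fix $\theta>1$ with $\theta^2\max\{\rho,\rho_1\}<1$. The remaining constants are chosen in the order $h_0,\lambda,c_1,c_2,c_3,c_4,q_0$. Exponents in bounds of the form $q^c$ do not depend on $c_3,c_4$. We take $q_0$ large enough that $k\le\ell_1$ and $k\le\bar k\le\ell_2$.

**The true plant.** Treat $(A,B,C,K_\star,L_\star)$ as model $0$. The matrices $A+BK_\star$ and $A+L_\star C$ are within $(1+\kappa)h$ of those of $\star$. For $h_0$ small, a Neumann series shows that the four filters of model $0$ are within $ch$ of those of $\star$ in $\|\cdot\|_{\theta^2}$.

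Let $\nu=\mathsf R_0z$. The error $\tilde x=x-\hat x^0$ obeys $\tilde x_{t+1}=(A+L_\star C)\tilde x_t+w_t+L_\star v_t$, and $\nu=C\tilde x+v$. Therefore
$$|\nu_t|\le c,\qquad\|\nu\|_{[T]}\le c\,\omega_T,\qquad J_T\le c(\|z\|_{[T]}+\omega_T).\tag{3}$$

Apply $\mathsf X_j$ to $z=\mathsf N_0\mathsf X_0z+\mathsf E_0\nu$ and solve for $\mathsf X_0z$. For every $j\in[M]$, this gives
$$z=\mathsf G_{j0}\mathsf X_jz+(I-\mathsf G_{j0}\mathsf X_j)\mathsf E_0\nu.\tag{4}$$
Choose a constant $\xi\ge2$ with $\|\mathsf X_j\mathsf N_i-I\|_{1/\xi}\le1/2$ for all $j\in[M]$ and $0\le i\le M$, and set $\lambda=2\xi$. Then $\|\mathsf G_{j0}\|_{1/\xi}\le c$ and $\|\mathsf G_{j0}-\mathsf G_{j\star}\|_{1/\xi}\le ch$. After decreasing $h_0$, we have $\|H_{j0}\|\le c$ and $\|H_{j0}-H_{j\star}\|\le\eta$, as Lemma 5.2 requires.

Suppose $j$ is compatible with $\star$. By (2) and Lemma 5.1, $z$ is a filter of the pair $(\mathsf X_jz-V_{j\star}a^{j\star},\ \mathsf R_\star z)$, with $\theta^2$-norm at most $c$. Substitute $\mathsf R_\star z=\nu+(\mathsf R_\star-\mathsf R_0)z$ and use a Neumann series, decreasing $h_0$ if needed. We obtain
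$$z=\Psi_j(\mathsf X_jz-V_{j\star}a^{j\star})+\Psi'_j\nu,\qquad\|\Psi_j\|_{\theta^2},\|\Psi'_j\|_{\theta^2}\le c.\tag{5}$$
Identities (4) and (5) hold for any signal $z$, with $\nu=\mathsf R_0z$.

**Monitored signals.** A probe may have norm of order $\sqrt m$, but the algorithm's decisions depend only on low-dimensional signals, on which its effect is much smaller. Let $\mathcal O$ contain:

- the filters $\mathsf O_{ji}:z\mapsto a^{ji}$, for all compatible pairs;
- the static maps $z\mapsto F_l^\top z$, where $F_l$ is one of the $k$ blocks of a matrix $F$ that either run of Algorithm 1 could use.

This is a deterministic family of at most $cM^3$ filters. Each has at most $kq$ rows and $\theta^2$-norm at most $c$.

For a vector or matrix $p$ with $d$ rows, define the seminorm
$$|p|_{\mathcal O}=\max\Big\{\max_{\mathsf O\in\mathcal O,\ j\in[M]}\|\mathsf O\mathsf G_{j0}\,p\|_{1/\xi},\ \ \max_{\mathsf O\in\mathcal O,\ j\text{ compatible with }\star}\|\mathsf O\Psi_j\,p\|_{\theta^2}\Big\}.$$
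It satisfies $|p|_{\mathcal O}\le c\|p\|$.

**Good event.** From now on, $j$ is the output of the coarse stage. We require the following.

1. Every probe of Algorithm 1 satisfies $|\gamma|\le\sqrt m\,e^{cq}$. It also satisfies $|D\gamma|_{\mathcal O}\le cq\|D\|$ for all $D=(\mathsf X_{j'}\mathsf G_{10})[l]$ with $j'\in[M]$ and $l<T_1$. This includes $D=I$.
2. We have $\|U\|\le\sqrt m\,e^{cq}$, $|U|_{\mathcal O}\le cq$, and $\|U^\top V_{ji}\|\le cq$ for all $i$ compatible with $j$.
3. If $j$ is compatible with $\star$, then $\|\mathsf O_{j\star}\Psi_j(UU^\top-I)V_{j\star}\|_{\theta^2}\le1/2$.
4. Neither run of Algorithm 1 falls in the exceptional event of Lemma 5.2.

Each Gaussian is drawn after its projection is fixed, and $U$ is drawn after $j$. Items 1 and 2 involve at most $e^{6q^2}$ applications of Lemma A.2(a), in which we take $t=4q$. Item 3 is Lemma A.2(b) with $s=kq$ and $c_2$ large. The total failure probability is at most $10e^{-2q}\le e^{-q}$. The rest of the proof is deterministic on this event.

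**Growing probes.** Fix $j'\in[M]$ and $t_0\ge\ell$. Suppose that

- $(\mathsf X_{j'}z)_{t_0}=\lambda^{t_0}p$,
- $\mathsf X_{j'}z$ vanishes at all other times in $(t_0-\ell,t_0+\ell)$, and
- $|(\mathsf X_{j'}z)_t|_{\mathcal O}\le cq\lambda^t$ for $t\le t_0-\ell$.

Then (4) gives, for $\mathsf O\in\mathcal O$ and $l<\ell$,
$$\begin{aligned}\big|\lambda^{-t_0}(\mathsf Oz)_{t_0+l}-(\mathsf O\mathsf G_{j'0})[l]\,p\big|&\le\lambda^{-t_0}\Big(\sum_{t\le t_0-\ell}cq\lambda^t\xi^{t_0+l-t}+c\xi^{t_0+l}\Big)\\&\le cq\,\xi^l2^{-\ell}.\end{aligned}\tag{6}$$

**Coarse stage.** Apply (6) with $j'=1$ and $\ell=\ell_1$. The error of each answer along any $F$ is at most $c/q$, so all answers are accurate. By Lemma 5.2, $j$ is compatible with $\star$.

For $t<T_3$, write
$$\mathsf X_jz=Ug+f.$$
Before $T_1$, we set $g=0$ and $f=\mathsf X_jz$. In the patch stage $f=0$, and in the fine stage $f$ consists of the probes $\alpha\gamma$. Applying $\mathsf X_j$ to identity (4) for controller $1$, and using item 1, gives
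$$|f_t|_{\mathcal O}\le cq\lambda^t,\qquad|f_t|\le\sqrt m\,e^{cq}\lambda^t\qquad(t<T_1).\tag{7}$$

**Patch stage: the patch for $\star$ is stabilizing.** Drop $j$ from $V_{ji}$, $a^{ji}$ and $\mathsf O_{ji}$. Let $e^i=g-U^\top V_ia^i$ be the deviation from patch $i$. For $\mathsf O\in\mathcal O$, identity (5) reads
$$\mathsf Oz=\mathsf O\Psi_jUg-\mathsf O\Psi_jV_\star a^\star+b^{\mathsf O},\qquad b^{\mathsf O}:=\mathsf O\Psi_jf+\mathsf O\Psi'_j\nu.\tag{8}$$
Write $b^i=b^{\mathsf O_i}$. Taking $\mathsf O=\mathsf O_\star$ and substituting $g=e^\star+U^\top V_\star a^\star$ yields
$$\big(I-\mathsf O_\star\Psi_j(UU^\top-I)V_\star\big)a^\star=\mathsf O_\star\Psi_jUe^\star+b^\star.$$
By items 2 and 3, $(g,a^\star)$ is a filter of $(e^\star,b^\star)$ with $\theta^2$-norm at most $q^c$. Using (8) again, for a constant $c_5$ and all $i$ compatible with $j$,
$$e^i=\mathsf W_ie^\star+\mathsf W'_i(b^\star,b^i),\qquad\|\mathsf W_i\|_{\theta^2},\|\mathsf W'_i\|_{\theta^2}\le q^{c_5}.\tag{9}$$

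Define $\mathsf S_i=I-U^\top V_i\mathsf O_i\mathsf G_{j0}U$. Since $\mathsf O_i[0]=0$, we have $\mathsf S_i[0]=I$. Identity (9) is algebraic, so it also applies to $z=\mathsf G_{j0}Ug$ for arbitrary $g$, where $f=0$, $\nu=0$ and $e^i=\mathsf S_ig$. Hence
$$\mathsf W_i=\mathsf S_i\mathsf S_\star^{-1}.$$

**Patch stage: the chosen patch is stabilizing.** Choose $c_3$ so that
$$\theta^{-\bar k}(q^{c_5}+2)q^{c_5}\le1/2.$$
By (6), (7) and item 2, the first $\bar k$ coefficients of $\hat{\mathsf G}^i$ are within
$$\delta:=cq^2\xi^{\bar k}2^{-\ell_2}$$
of those of $\mathsf O_i\mathsf G_{j0}U$. The same holds for $\mathsf O\hat{\mathsf G}$ and $\mathsf O\mathsf G_{j0}U$ when $\mathsf O\in\mathcal O$ is static.

The filter $\mathsf S_i-I$ vanishes at lag zero and has $1/\xi$-norm at most $cq^2$. With $\mu=q^{-3}$ and $q_0$ large, we get $\|\mathsf S_i-I\|_\mu\le1/4$. Also $\|\hat{\mathsf S}_i-(\mathsf S_i)_{<\bar k}\|_\mu\le cq\delta\le1/4$. The inverses of $\hat{\mathsf S}_i$ and $(\mathsf S_i)_{<\bar k}$ therefore have $\mu$-norm at most $2$.

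The first $\bar k$ coefficients of a product or inverse depend only on the first $\bar k$ coefficients of its arguments. It follows that
$$\big\|(\hat{\mathsf S}_{i'}\hat{\mathsf S}_i^{-1}-\mathsf S_{i'}\mathsf S_i^{-1})_{<\bar k}\big\|_{\theta^2}\le cq\delta\,(\theta^2/\mu)^{\bar k}.$$
Choose $c_4$ so that this is at most $1$ and $\delta\le e^{-\log^2q}$.

By (9), the score of $\star$ is at most $q^{c_5}+1$, and so is that of $i^\circ$. Let $\mathsf W=\mathsf W_{i^\circ}$. Taking $i'=\star$ in the score of $i^\circ$ gives $\|(\mathsf W^{-1})_{<\bar k}\|_{\theta^2}\le q^{c_5}+2$.

The filter $(\mathsf W^{-1})_{<\bar k}\mathsf W-I$ vanishes at all lags below $\bar k$. By the choice of $c_3$, its $\theta$-norm is at most $1/2$. Thus $\|\mathsf W^{-1}\|_\theta\le2(q^{c_5}+2)$, and we can solve (9) for $e^\star$. Writing $e=e^{i^\circ}$, we conclude that for every $\mathsf O\in\mathcal O$,
$$(g,a^\star,\mathsf Oz)\text{ is a filter of }(e,b^\star,b^{i^\circ},b^{\mathsf O})\text{ with }\theta\text{-norm at most }q^c.\tag{10}$$

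**Fine stage.** By (4), (7) and item 2, we have $|e_t|\le q^c\alpha$ for $t<T_2$. During the fine stage, $e_t=0$. For all $t<T_3$, we have $|f_t|_{\mathcal O}\le cq\alpha$ and
$$|b^{\mathsf O}_t|\le c+\sum_{t'\le t}\theta^{-2(t-t')}|f_{t'}|_{\mathcal O}.\tag{11}$$

Since $\mathsf S_{i^\circ}$ is invertible, $(z,g)$ is determined linearly and causally by $(f,\nu,e)$. Fix a probe at time $t_0$. Let $(z',g')$ be the response to that probe alone, with $\nu=0$ and $e=0$, and let $(z'',g'')$ be the remainder. Statement (10) applies to each part.

In the remainder, $f$ and $e$ vanish on $(t_0-\ell_2,t_0+k)$. So (10) and (11) give, for $t_0\le t<t_0+k$,
$$|g''_t|+|(\mathsf Oz'')_t|\le q^c(1+\alpha\theta^{-\ell_2}),\qquad|g'_t|\le q^c\alpha.$$
The response $(z',g')$ vanishes before $t_0$, so by (4),
$$z'_{t_0+l}=\alpha\,\mathsf G_{j0}[l]\gamma+\sum_{l'=0}^l\mathsf G_{j0}[l-l']\,Ug'_{t_0+l'}.$$
For static $\mathsf O\in\mathcal O$, block $l$ of the answer therefore satisfies
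$$|\mathsf O(Y_l-\mathsf G_{j0}[l]\gamma)|\le q^c(\alpha^{-1}+\theta^{-\ell_2}+\delta).$$
Each term in parentheses decays faster than any power of $q$, so all answers are accurate. Lemma 5.2 gives $\|H_{j\hat\imath}-H_{j\star}\|\le\varepsilon$.

**Size of the trajectory.** By (10) and (11), $|g_t|+|a^\star_t|\le q^c\alpha$ for all $t<T_3$. By (7) and items 1 and 2,
$$|Ug_t+f_t-V_\star a^\star_t|\le\sqrt m\,e^{cq}\alpha.$$
Then (5) gives $|z_t|\le\sqrt m\,e^{cq}\alpha$.

The coarse stage has $O(q\log q)$ probes spaced by $\ell_1$, and the patch stage has $O(q)$ probes spaced by $\ell_2$. Hence $T_2=O(q\log^2q)$, while $T_3$ is polynomial in $q$. Since $\alpha=\lambda^{T_2}$,
$$\|z\|_{[T_3-1]}\le\sqrt m\,\exp(cq\log^2q).\tag{12}$$

**Commit stage.** Lemma A.1 with $s=0$ gives $\|\mathsf R_{\hat\imath}\mathsf N_\star\|_1\le1/(4\beta^2)$. Using (1) twice,
$$z=\mathsf N_{\hat\imath}\mathsf X_{\hat\imath}z+\mathsf E_{\hat\imath}\mathsf R_{\hat\imath}\mathsf N_\star\mathsf X_\star z+\mathsf E_{\hat\imath}\mathsf R_{\hat\imath}\mathsf E_\star\big(\nu+(\mathsf R_\star-\mathsf R_0)z\big).$$
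The signal $\mathsf X_{\hat\imath}z$ vanishes from time $T_3$ on. Thus, for every $T$,
$$\|z\|_{[T]}\le\beta^2\|z\|_{[T_3-1]}+(\tfrac14+ch)\|z\|_{[T]}+\beta^3\|\nu\|_{[T]}.$$
For $h_0$ small, the middle coefficient is at most $1/2$. Rearranging and using (3) and (12) proves the theorem. ∎

### A.5 Proof of Corollary 5.4

A volume argument gives an $h_0$-cover consisting of $\exp(O(p))$ members of the family. Apply Theorem 5.3 with $q=\lceil\max\{q_0,\sqrt p,\sqrt{\log M}\}\rceil$.

For the second claim, take $x_{t+1}=2x_t+b^\top u_t$ with $y=x$, $x_0=1$ and $b$ on the unit sphere of $\mathbb R^p$. The gains are $K=-2b$ and $L=-2$. Choose $b$ orthogonal to the first $p-1$ inputs that the controller plays against $y_t=2^t$. Then $x_{p-1}=2^{p-1}$. ∎
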